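# One Attention Layer Attains the Low-Degree Threshold for Node Regression on Contaminated Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph attention is expected to help when many edges are spurious. We determine how much it helps, and whether more elaborate methods can do better, in the node regression model of Laha, Liu and Austern. A random geometric graph of degree about $n^\alpha$ is merged with an Erdős–Rényi graph of degree $n^\gamma$, and the latent covariates, of dimension $n^\delta$, are observed with noise. We find an explicit critical exponent $\kappa$ with three regimes. If $\delta<\kappa$, one dot-product attention layer attains the oracle risk. If $\delta>\kappa$, no polynomial of degree $n^c$ in the adjacency matrix asymptotically improves on ignoring the graph, even if its coefficients are arbitrary functions of all covariates and observed responses. For $\gamma>\alpha$, aggregation without attention has the strictly smaller threshold $2\alpha-\gamma$. The corresponding lower bound allows arbitrary weights and nonlinearities. For denoising, it also covers attention with short queries, including the original GAT rule.

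## 1 Introduction

A graph attention network weights each neighbour according to the node that receives the message. This should be useful when the graph contains irrelevant edges. A full explanation should say how much corruption attention tolerates, how much can be tolerated without it, and whether another method tolerates more.

Laha, Liu and Austern (2026) introduced a model in which these questions are precise. Each node has a latent Gaussian covariate of dimension $d$, a noisy copy of it, and a linear response. Nodes with aligned latent covariates are joined, which gives about $n^\alpha$ geometric neighbours per node. Independent Erdős–Rényi (ER) edges add about $n^\gamma$ spurious ones.

Write $d=n^\delta$, and let $\rho$ be the fraction of the observed covariate variance that is signal. They proved that a discretized attention rule predicts consistently when
$$\gamma<\alpha+\tfrac12\rho^2(1-\alpha),\qquad \delta<\min\{\alpha,\tfrac13\}.$$
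They also proved that graph convolutional networks (GCNs) with bounded weights and odd Lipschitz activations gain nothing from the graph when $\gamma>\alpha$.

Neither condition marks the true boundary. Put
$$\gamma_1=\alpha+\rho^2(1-\alpha),\qquad \gamma_2=1-\frac{(1-\alpha)(1-\rho^2)}{(1+\rho^2)^2}.$$
We show that the critical dimension is $n^{\kappa+o(1)}$, where
$$
\kappa=\begin{cases}
\alpha, & \gamma\le\gamma_1,\\[1mm]
\gamma-\rho^{-2}\Big(\sqrt{1-\alpha}-\sqrt{(1-\gamma)(1-\rho^2)}\Big)^2, & \gamma_1\le\gamma\le\gamma_2,\\[1mm]
2\alpha-\gamma+\dfrac{2\rho^2(1-\alpha)}{1+\rho^2}, & \gamma\ge\gamma_2.
\end{cases}\tag{1}
$$

In summary, we prove three things.

1. For $\delta<\kappa$, one attention layer attains the oracle risk at a polynomial rate (Theorem 4.2).
2. For $\delta>\kappa$, low-degree predictors gain nothing from the graph (Theorem 4.4). Within this class, extra layers, power iteration and subgraph counts cannot move the threshold reached by one attention layer.
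3. For $\gamma>\alpha$, aggregation without attention has threshold $2\alpha-\gamma<\kappa$ (Section 4.4). To denoise beyond it with an accumulator of $dn^{o(1)}$ bits, the receiving node needs a query of $d^{1-o(1)}$ bits.

The main difficulty is the second statement. Given the covariates, some pairs are far more likely to carry a geometric edge than an ER edge. On these pairs there is almost no independent noise to expand in, and they determine the threshold in the first two regimes. We handle them with test functions built from the Wishart density, which are exactly orthogonal across different node sets.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The standard normal density and upper tail are $\varphi$ and $\Phi^c$. A graph $H$ is identified with its edge set, $V(H)$ is the set of its endpoints, and $a^H=\prod_{e\in H}a_e$. Constants $c,C>0$ depend only on the fixed parameters, and $n$ is always large in terms of those parameters.

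## 2 Related work

**Message passing and attention.** Graph attention networks (GATs) are due to Veličković et al. (2018). Brody et al. (2022) showed that their scoring rule has limited expressive power, and Theorem 4.7 gives a statistical counterpart. Fountoulakis et al. (2023) and Ma et al. (2024) analyse attention in contextual stochastic block models. The closest work is Laha et al. (2026), from which we take the model and the idea of screening neighbours by a thresholded dot product. To our knowledge, theirs are the only previous guarantees for attention in this model.

**Recovery in random geometric graphs.** Without contamination or covariates, the latent vectors can be recovered when $d$ is below the average degree, up to logarithms (Li and Schramm, 2023; Fernandez and Zhu, 2026). This is essentially necessary (Mao and Zhang, 2024). Mao et al. (2026) treat smooth kernels. In our model the covariates change the exponent, through a trade-off like the one behind higher criticism (Donoho and Jin, 2004).

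**Low-degree lower bounds.** The framework for estimation is due to Schramm and Wein (2022). We use the dual-certificate viewpoint of Sohn and Wein (2025). For high-dimensional geometric graphs, Bangachev and Bresler (2024) and Bok et al. (2026) prove low-degree bounds for detection. Our proof also draws on the comparison of Wishart and Gaussian densities (Bubeck et al., 2016), the Hoeffding decomposition, and the linked-cluster principle of statistical mechanics.

**Memory lower bounds.** Lemma C.1 adapts the stopped paths and high-moment potential of Raz (2017) and Garg et al. (2018). Cutting its expansion at a fixed degree is suggested by Forbes and Kelley (2018). Garg et al. (2026) prove memory bounds for detecting planted structures.

## 3 Node regression on contaminated graphs

### 3.1 Covariates and responses

Nodes $1,\dots,n$ are labelled and node $0$ is not. Let $x_i,\eta_i\sim N(0,I_d)$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ be independent, and set
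$$z_i=\sqrt\rho\,x_i+\sqrt{1-\rho}\,\eta_i,\qquad y_i=\beta^\top x_i+\varepsilon_i,\qquad \|\beta\|=1.$$
This is the model of Laha et al. after rescaling, with $\rho=\sigma_x^2/(\sigma_x^2+\sigma_\eta^2)$. Equivalently,
$$x_i=\sqrt\rho\,z_i+\sqrt{1-\rho}\,w_i,$$
where $w_i\sim N(0,I_d)$ is independent of $z_i$.

### 3.2 Graph distribution

For $i\ne j$, let $G_{ij}=\mathbf 1\{x_i^\top x_j\ge t\sqrt d\}$. Let $B_{ij}=B_{ji}$ be Bernoulli$(p)$ variables, independent of each other and of everything else. The observed adjacency matrix is $A_{ij}=\max\{G_{ij},B_{ij}\}$.

### 3.3 Asymptotic regime and parameters

Fix known constants $\alpha,\gamma,\delta,\rho\in(0,1)$ and put
$$t=\sqrt{2(1-\alpha)\log n},\qquad p=n^{\gamma-1},\qquad d=\lceil n^\delta\rceil.$$

**Problem statement.** Given $A$, all the $z_i$, and $y_1,\dots,y_n$, we want to predict $y_0$. The excess risk of a predictor is
$$\mathcal R(\hat y)=\mathbb E(y_0-\hat y)^2-\sigma_\varepsilon^2=\mathbb E(\beta^\top x_0-\hat y)^2.$$
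An oracle that knows $\beta$ and $x_0$ has excess risk $0$. Without the graph the best value is $1-\rho$, even when $\beta$ is known. We also consider denoising, which means estimating all of $x_0$.

## 4 Main results

### 4.1 The critical exponent

Consider the neighbours $j$ of node $0$ whose score $z_0^\top z_j/\sqrt d$ is close to $st$. In expectation, about $n^{\mathsf g(s)}$ of them are geometric and about $n^{\mathsf e(s)}$ are spurious, where
$$\mathsf g(s)=1-(1-\alpha)\Big(s^2+\frac{(1-\rho s)_+^2}{1-\rho^2}\Big),\qquad \mathsf e(s)=\gamma-(1-\alpha)s^2.$$
This suggests an effective sample size of $n^{2\mathsf g}/(n^{\mathsf g}+n^{\mathsf e})$. The exponent $\kappa$ comes from the best choice of $s$.

**Lemma 4.1.** *The number in (1) satisfies*
$$\kappa=\max_{s\in\mathbb R}\ \min\{\mathsf g(s),\,2\mathsf g(s)-\mathsf e(s)\}.$$
*The maximum is attained at the median $s_*$ of the three numbers*
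$$\rho,\qquad s_0=\frac1\rho\Bigg(1-\sqrt{\frac{(1-\gamma)(1-\rho^2)}{1-\alpha}}\Bigg),\qquad \frac{2\rho}{1+\rho^2}.$$
*Moreover $\kappa\le\alpha$, and $\kappa>2\alpha-\gamma$ whenever $\gamma>\alpha$.*

### 4.2 Prediction through projected attention

Screening biases the retained covariates in the direction of $z_0$. We remove this bias by projecting that direction out. The score can then use all $d$ coordinates.

> **Algorithm 1 (projected attention).**
>
> **Input:** $A$, $z_0,\dots,z_n$ and $y_1,\dots,y_n$.
>
> **Setup:** Put $J=[\lfloor n/2\rfloor]$, $\hat z=z_0/\|z_0\|$, $\Pi=I-\hat z\hat z^\top$ and
> $$\mu=(1-p)\sqrt\rho\,\varphi(t)\,\Phi^c\Big(\frac{(s_*-\rho)t}{\sqrt{1-\rho^2}}\Big).$$
> **Attention-based proxy:**
> $$\lambda_0=\sqrt\rho\,z_0+\frac{\sqrt d}{|J|\mu}\sum_{j\in J}A_{0j}\,\mathbf 1\{\hat z^\top z_j\ge s_*t\}\,\Pi z_j.$$
> **Regression coefficient:**
> $$\hat\beta=\frac1{\sqrt\rho\,(n-|J|)}\sum_{j\in[n]\setminus J}y_jz_j.$$
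> **Prediction:** Return $\hat y=\hat\beta^\top\lambda_0$.

**Theorem 4.2.** *If $\delta<\kappa$, then Algorithm 1 satisfies*
$$\frac1d\,\mathbb E\|\lambda_0-x_0\|^2+\mathcal R(\hat y)\le n^{\delta-\kappa+o(1)}+n^{-\delta+o(1)}.$$

In particular, contamination does not reduce the admissible exponent of the dimension until $\gamma$ reaches $\gamma_1$. The proofs of all results in this section are in Appendix A.

### 4.3 Prediction lower bound for low-degree methods

**Definition 4.3.** A predictor has *order $D$* if it has the form
$$\hat y=\sum_{W\ni0,\ |W|\le D}f_W\big((A_{ij})_{i,j\in W}\big).$$
The functions $f_W$ are arbitrary. They may depend in any measurable way on $\beta$, $z_0,\dots,z_n$ and $y_1,\dots,y_n$.

A polynomial of degree $k$ in $A$ has order $2k+1$, and Algorithm 1 has order $2$.

**Theorem 4.4.** *For all large $n$, every $D\ge2$ and every predictor $\hat y$ of order $D$,*
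$$\mathcal R(\hat y)\ge(1-\rho)\Big(1-(D\log n)^{60}\,n^{\kappa_+-\delta}\Big).$$
*In particular, if $\delta>\kappa$ and $D\le n^{(\delta-\kappa_+)/61}$, then $\mathcal R(\hat y)\ge1-\rho-o(1)$.*

Thus the optimal low-degree risk jumps from $0$ to $1-\rho$ at $\delta=\kappa$. The class contains $n^c$ steps of unnormalized power iteration on any covariate-reweighted adjacency matrix, and weighted counts of subgraphs on $n^c$ nodes. It also contains message passing networks of any width and depth $c\log n$ whose updates are polynomials of bounded degree, with edge weights that are arbitrary functions of the covariates.

### 4.4 The threshold without full attention

Throughout this subsection $\gamma>\alpha$. Once rescaling is allowed, a plain sum still works in part of this region.

**Proposition 4.5.** *Let $\mu_0=(1-p)\sqrt\rho\,\varphi(t)$ and*
$$\lambda^{\rm sum}=\frac{\sqrt d}{n\mu_0}\sum_{j\in[n]}(A_{0j}-\mathbb EA_{0j})z_j.$$
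*If $\delta<2\alpha-\gamma$, then $\mathbb E\|\lambda^{\rm sum}-x_0\|^2=o(d)$.*

A convincing separation should therefore not depend on the size of the weights. We limit only how much the receiving node tells its neighbours and how much it accumulates from them.

**Definition 4.6.** Let $\mathcal D$ contain all variables not involving node $0$, including the latent $x_1,\dots,x_n$, together with any independent randomness. A *$(b_q,b_s)$-aggregation scheme* has three parts:

- a query $u\in\{0,1\}^{b_q}$, which is any function of $\mathcal D$, $z_0$ and $(A_{0j})_{j\in[n]}$;
- states $F_j=f_j(F_{j-1},A_{0j};u,\mathcal D)\in\{0,1\}^{b_s}$ for $j\in[n]$, with $F_0$ fixed;
- an output, which is any function of $(F_n,z_0,u,\mathcal D)$.

This describes inductive inference, in which the hidden states of the labelled nodes are computed before node $0$ arrives. Their computation and training are unrestricted.

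With $O(\log n)$-bit arithmetic, a network of any depth that uses sum, mean or maximum aggregation has $b_q=0$. Its $b_s$ is $O(\log n)$ times its total width over all layers. The original GAT score depends on the receiver through one scalar, so it adds $O(\log n)$ query bits per head and layer.

**Theorem 4.7.** *Let $2\alpha-\gamma<\delta\le\alpha$ and fix $c_0>0$. Let $M\in\mathbb R^{m\times d}$ have orthonormal rows, where $1\le m\le d$. If*
$$b_q\le m\,n^{-c_0},\qquad b_s\le m\,n^{\delta+\gamma-2\alpha-c_0},$$
*then the output $\hat x$ of every $(b_q,b_s)$-aggregation scheme satisfies*
$$\frac1m\,\mathbb E\|\hat x-Mx_0\|^2\ge1-\rho-o(1).$$

Regression is the case $m=1$, and denoising is the case $m=d$. After rounding, $M\lambda^{\rm sum}$ uses no query and $O(m\log n)$ state bits. The attention estimate $M\lambda_0$ uses $O(d\log n)$ query bits and $O(m\log n)$ state bits. So throughout $2\alpha-\gamma<\delta<\kappa$, attention attains the oracle risk, while a polynomially larger accumulator without attention gains nothing.

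For example, take $\rho=1/2$, $\alpha=0.3$, $\gamma=0.7$ and $\delta=0.1$, so that $\kappa=0.18$. Attention predicts $y_0$ with oracle risk by accumulating a single number. Without a query, any constant improvement on $1-\rho$ requires $d^{2-o(1)}$ bits.

The same threshold holds for stable networks in which all nodes, including node $0$, exchange messages in every layer.

**Proposition 4.8.** *Let $\bar A=(A-\mathbb EA)/\sqrt{np}$, let $L$ be fixed, and define*
$$\xi_i^{(0)}=z_i,\qquad \xi_i^{(\ell+1)}=\psi_\ell\Big(\xi_i^{(\ell)},\sum_j\bar A_{ij}\xi_j^{(\ell)}\Big).$$
*Suppose the $\psi_\ell$ are deterministic, $n^{o(1)}$-Lipschitz and vanish at the origin. The hidden widths are arbitrary. If $\delta>2\alpha-\gamma$, then*
$$\mathbb E\|\xi_0^{(L)}-x_0\|^2\ge(1-\rho-o(1))d.$$

For $\delta<2\alpha-\gamma$ the estimate $\lambda^{\rm sum}$ belongs to this class, so the exponent is sharp here too.

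## 5 Discussion

In this model, comparing the full covariates of two adjacent nodes raises the admissible dimension by a power of $n$ whenever spurious edges dominate and $\kappa>0$. Doing so once already reaches the limit of all low-degree methods.

The results have three limitations. They determine exponents and leave the window $d=n^{\kappa+o(1)}$ open. Theorem 4.4 is unconditional for its class, but it is only evidence about general polynomial-time algorithms, and exact softmax normalization lies outside the class. Finally, we do not claim that the memory exponent in Theorem 4.7 is optimal.

## Appendix A. Key results

This appendix proves the statements of Section 4. The two main technical inputs, Lemmas B.6 and C.1, are proved afterwards.

### A.1 Proof of Lemma 4.1

The functions $\mathsf g$ and $2\mathsf g-\mathsf e$ are concave. Differentiation shows that they peak at $\rho$ and $2\rho/(1+\rho^2)$ respectively.

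Their minimum equals $2\mathsf g-\mathsf e$ for $s\le s_0$ and equals $\mathsf g$ for $s\ge s_0$. It therefore peaks at the stated median. The conditions $s_0\le\rho$ and $s_0\ge2\rho/(1+\rho^2)$ are equivalent to $\gamma\le\gamma_1$ and $\gamma\ge\gamma_2$, and substitution gives (1).

Finally, $\kappa\le\mathsf g(\rho)=\alpha$, and taking $s=\rho$ gives $\kappa\ge\min\{\alpha,\,2\alpha-\gamma+\rho^2(1-\alpha)\}$. ∎

### A.2 Proofs of Theorem 4.2 and Proposition 4.5

Write $s=s_*$, $\hat x=x_0/\|x_0\|$, $\rho'=\sqrt\rho\,\hat x^\top\hat z$ and $t'=t\sqrt d/\|x_0\|$. Outside an event of probability $n^{-\omega(1)}$, both $|\rho'-\rho|$ and $|t'/t-1|$ are at most $\log n/\sqrt d$. The estimation error has fourth moment at most $n^C$, so this event is negligible. Condition on $(x_0,z_0)$ outside it.

The summands of $\lambda_0$ are now i.i.d. The variables $U=\hat x^\top x_j$ and $V=\hat z^\top z_j$ are standard normal with correlation $\rho'$, and $G_{0j}=\mathbf 1\{U\ge t'\}$.

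*Mean.* We have $\operatorname{Cov}(\Pi z_j,V)=0$ and $\operatorname{Cov}(\Pi z_j,U)=\sqrt\rho\,\Pi\hat x$. Averaging over $B_{0j}$ replaces $A_{0j}$ by $p+(1-p)G_{0j}$. Gaussian integration by parts then gives
$$\mathbb E\big[A_{0j}\mathbf 1\{V\ge st\}\Pi z_j\big]=(1-p)\sqrt\rho\,\varphi(t')\,\Phi^c\Big(\frac{st-\rho't'}{\sqrt{1-\rho'^2}}\Big)\Pi\hat x.$$
The logarithmic derivatives of $\varphi$ and $\Phi^c$ at $a$ are $O(1+|a|)$. Hence
$$\mathbb E[\lambda_0\mid x_0,z_0]=\sqrt\rho\,z_0+\big(1+O(\log^2n/\sqrt d)\big)\Pi x_0.$$
Also $x_0-\sqrt\rho z_0-\Pi x_0=\sqrt{1-\rho}\,(I-\Pi)w_0$, whose mean square norm is $1-\rho$. The expected squared bias is therefore $O(\log^4n)$.

*Variance.* Since $\rho\le s<1/\rho$, we have
$$1-\mathsf g(s)=(1-\alpha)\Big(1+\frac{(s-\rho)^2}{1-\rho^2}\Big),\qquad\text{so}\qquad \mu=n^{\mathsf g(s)-1+o(1)}.$$
The combination $(1-\rho s)U+(s-\rho)V$ has nonnegative coefficients. Its Gaussian tail bound gives $\mathbb P(U\ge t',V\ge st)\le n^{\mathsf g(s)-1+o(1)}$. In addition, $p\,\Phi^c(st)\le n^{\mathsf e(s)-1}$.

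The contribution of $\|z_j\|^2>2d$ is exponentially small in $d$. Thus the total conditional variance of $\lambda_0$, divided by $d$, is at most
$$\frac{d\,n^{o(1)}}{n\mu^2}\big(n^{\mathsf g(s)-1}+n^{\mathsf e(s)-1}\big)=n^{\delta-\kappa+o(1)}.$$

*Prediction.* The estimator $\hat\beta$ is unbiased and independent of $(x_0,\lambda_0)$, and $\mathbb E\|\hat\beta-\beta\|^2=O(d/n)$. The law of $\lambda_0-x_0$ is rotation invariant. Hence
$$\mathcal R(\hat y)\le2\,\mathbb E\|\hat\beta-\beta\|^2+\frac2d\,\mathbb E\|\hat\beta\|^2\,\mathbb E\|\lambda_0-x_0\|^2.$$
Since $\kappa<1$, Theorem 4.2 follows.

For Proposition 4.5, repeat the calculation without the screening and the projection. The conditional mean is $(1+O(\log^2n/\sqrt d))x_0$. The variance per coordinate is at most $Cdp/(n\mu_0^2)=n^{\delta+\gamma-2\alpha+o(1)}$. ∎

### A.3 Proof of Theorem 4.4

By rotation invariance, take $\beta$ to be the first basis vector. Put $\theta=w_0(1)$ and $R=D\log n$. We may assume
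$$R^{60}\le n^{\delta-\kappa_+},\tag{2}$$
since otherwise the claim is trivial.

The predictor $f=(\hat y-\sqrt\rho\,z_0(1))/\sqrt{1-\rho}$ has order $D$, and $\mathcal R(\hat y)=(1-\rho)\mathbb E(\theta-f)^2$. Condition on all the $z_i$ and on $(x_j(1),\varepsilon_j)_{j\in[n]}$, and call the conditional law $P$. This fixes the functions $f_W$, and $\theta$ remains standard normal.

By Lemmas B.1 and B.6, with probability at least $1-n^{-2}$ there is a random variable $\Psi$ with
$$\mathbb E_P[\Psi f]=\mathbb E_P[\theta f],\qquad \mathbb E_P\Psi^2\le R^{55}n^{\kappa_+-\delta}.$$
On that event,
$$\mathbb E_P(\theta-f)^2=1-2\,\mathbb E_P[\Psi f]+\mathbb E_Pf^2\ge1-\mathbb E_P\Psi^2.$$
Averaging over the conditioning proves the theorem. ∎

### A.4 Proof of Theorem 4.7

Put $\Delta=\delta+\gamma-2\alpha$, so that $0<\Delta\le\gamma-\alpha$. We may assume $c_0<\Delta$. We first show that every scheme with $b_q\le dn^{-c_0}$ and $b_s\le dn^{\Delta-c_0}$ satisfies
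$$\mathbb E\big\|\mathbb E[w_0\mid F_n,z_0,u,\mathcal D]\big\|^2=o(d).\tag{3}$$

Let $k=\lfloor d/\log^4n\rfloor$. By a chi-squared tail bound and a union bound, with probability $1-o(1)$,
$$\Big\|\sum_{j\in U}x_j\Big\|^2\le\Big(1+\frac1{\log n}\Big)d|U|\qquad\text{for all }U\subseteq[n]\text{ with }|U|\le k.$$
Fix such a $\mathcal D$. If every $j\in U$ is a geometric neighbour of node $0$, then $x_0^\top\sum_{j\in U}x_j\ge|U|t\sqrt d$. This has probability at most $\bar q^{|U|}$, where $\bar q=en^{\alpha-1}$.

For each fixed value of the query, apply Lemma C.1 with $\xi=(z_0,w_0)$ and $r=\lfloor n^{\Delta-c_0/2}\rfloor$. The condition $er\bar q\le p$ holds because $\Delta\le\gamma-\alpha$. The lemma's parameters satisfy $\Lambda=O(dn^{-c_0/2})$ and $a\ge1/\log n$.

Let $v=v(F_n,z_0,u)$ be a unit vector along the conditional mean in (3). For a fixed query, $v$ is independent of $w_0$ under the null law $P_0$ of the lemma. Hence $P_0(v^\top w_0\ge\sqrt k)\le e^{-k/2}$. A union bound over queries gives
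$$\mathbb P(v^\top w_0\ge\sqrt k\mid\mathcal D)\le2^{b_q}\,\frac{10n}p\,e^{\Lambda-ak/2}=o(1).$$
Since $\mathbb E\|w_0\|^4=O(d^2)$, Cauchy–Schwarz yields $\mathbb E(v^\top w_0)_+^2\le k+o(d)=o(d)$. Jensen's inequality now gives (3).

For the theorem, let $N=\lfloor d/m\rfloor$. Choose orthogonal matrices $O_1,\dots,O_N$ such that the matrices $MO_l$ have mutually orthogonal row spaces. Run the given scheme $N$ times in parallel. In run $l$, rotate all covariates by $O_l$ and recompute the responses from $\mathcal D$.

Rotations leave the graph unchanged, so run $l$ estimates $MO_lx_0$ with the original risk. Together the runs form a scheme to which (3) applies. Their total risk is therefore at least $(1-\rho)(Nm-o(d))$. Dividing by $Nm\ge d/2$ completes the proof. ∎

### A.5 Proof of Proposition 4.8

Let $q=\mathbb EG_{01}=n^{\alpha-1+o(1)}$. We use the Gaussian vector matrix concentration theorem of Fernandez and Zhu (2026, Section 2.2). It states that if $q\le c$, $nq\ge C\log n$ and $d\ge C\log^2(1/q)\log n$, then with probability $1-o(1)$,
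$$\|G-\mathbb EG\|_{\rm op}\le C\Big(\sqrt{nq\log n}+\frac{nq\log(1/q)}{\sqrt d}\Big).$$
Writing $\circ$ for the entrywise product, we have
$$A-\mathbb EA=(B-\mathbb EB)+(1-p)(G-\mathbb EG)-G\circ(B-\mathbb EB).$$
With high probability $G$ has maximum degree $O(n^\alpha)$. The matrix Bernstein inequality then bounds the norm of the last term by $C\sqrt{n^\alpha\log n}$, and that of the first by $C\sqrt{np\log n}$.

Put $\bar B=(B-\mathbb EB)/\sqrt{np}$. Since $\gamma>\alpha$ and $\delta>2\alpha-\gamma$, we obtain $\|\bar B\|_{\rm op}\le n^{o(1)}$ and $\|\bar A-\bar B\|_{\rm op}\le n^{-c}$. By induction over the layers, replacing $\bar A$ by $\bar B$ changes the output matrix by $o(\sqrt{nd})$ in Frobenius norm, with high probability.

The output computed from $\bar B$ is independent of all the $w_i$. Its total squared error is therefore at least $(1-\rho-o(1))nd$ with high probability. The same then holds for $\bar A$, and exchangeability of the nodes gives the claim. ∎

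## Appendix B. Lemmas required for the proof of Theorem 4.4

We keep the notation of Section A.3 and assume (2). The certificate $\Psi$ will be a combination of test functions indexed by small graphs. We show that each coefficient pays a factor of about $d^{-1/2}$ for every node other than $0$, and also pays for a tree connecting these nodes to node $0$.

A prime denotes the last $d-1$ coordinates of a vector. Put $\epsilon=(d-1)^{-1/2}$ and $v_{ij}=\epsilon\,z_i'^\top z_j'$. Under $P$, the remaining independent variables are $\theta$, the $w_i'$ and the $B_{ij}$.

### B.1 Local coordinates

**Lemma B.1.** *With probability at least $1-n^{-2}$, the following hold.*

1. *The numbers $|z_0(1)|$, $|x_j(1)|$ for $j\in[n]$, and $\epsilon\,\big|\|z_i'\|^2-(d-1)\big|$ for all $i$, are at most $\log n$.*
2. *$|v_{ij}|\le4\sqrt{\log n}$ for all $i\ne j$.*
3. *$\sum_{j\ne i}\min\{1,n^{\kappa-1}e^{v_{ij}^2/2}\}\le Cn^{\kappa_+}\log n$ for all $i$.*

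*Proof.* The first two claims follow from Gaussian and chi-squared tail bounds. Given a $z_i'$ satisfying the first claim, the $v_{ij}$ are i.i.d. centred normals with variance $1+O(\epsilon\log n)$. Their density is at most $Ce^{-v^2/2}$ on $|v|\le4\sqrt{\log n}$.

Restricted to this range, each summand in the third claim lies in $[0,1]$ and has mean at most $Cn^{\kappa-1}\sqrt{\log n}$. A Chernoff bound and a union bound finish the proof. ∎

Assume this event from now on. For $i\ne j$ define
$$g_{ij}=\epsilon\,w_i'^\top z_j',\qquad h_{ij}=\epsilon\,w_i'^\top w_j'+\epsilon\,\theta N_{ij},$$
where $N_{0j}=N_{j0}=x_j(1)/\sqrt{1-\rho}$ and all other $N_{ij}$ vanish. Then
$$G_{ij}=\mathbf 1\Big\{\rho v_{ij}+\sqrt{\rho(1-\rho)}\,(g_{ij}+g_{ji})+(1-\rho)h_{ij}\ge t_{ij}\Big\}.\tag{4}$$
Here $t_{ij}=\epsilon\big(t\sqrt d-x_i(1)x_j(1)\big)$, with $x_0(1)$ replaced by $\sqrt\rho\,z_0(1)$. This number is fixed by the conditioning and equals $t+O(\epsilon\log^2n)$.

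We group the variables into *sites*.

- The pair site $e=\{i,j\}$ carries $(g_{ij},g_{ji},h_{ij},B_{ij})$. By (4), it determines $A_e$.
- The node site $\{i\}$ carries $\epsilon\,w_i'^\top z_i'$ and $\epsilon(\|w_i'\|^2-(d-1))$. The site $\{0\}$ also carries $\theta$.

Let $Q$ be the law under which all these coordinates are independent, with the following marginals. Each $B_e$ is Bernoulli$(p)$. Each real coordinate is a centred normal conditioned to lie in $[-R,R]$. Its variance before conditioning is $2$ for the squared-norm coordinates and $1$ otherwise.

For $e=\{i,j\}$, define
$$q_e=Q(G_e=1),\qquad \bar q_e=q_e(1-q_e),\qquad \omega_e=\frac{q_e^2}{p+q_e},\qquad \chi_e=A_e-\mathbb E_QA_e,$$
$$\sigma_e^2=\mathbb E_Q\operatorname{Var}_Q(A_e\mid g_{ij},g_{ji}),\qquad \tau_e=\frac{A_e-\mathbb E_Q[A_e\mid g_{ij},g_{ji}]}{\sigma_e^2}.$$
Since $A_e$ is binary, these definitions give
$$\mathbb E_Q[\tau_e\mid g_{ij},g_{ji}]=0,\qquad \mathbb E_Q[\tau_e\chi_e]=1,\qquad \mathbb E_Q|\tau_e|=2,\qquad \mathbb E_Q\tau_e^2=\sigma_e^{-2}.\tag{5}$$

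**Lemma B.2.** *We have $\bar q_e,\sigma_e^2\ge n^{-C}$ and $\bar q_e^{\,2}/\sigma_e^2\le C\omega_e$. Moreover,*
$$\Omega:=\max_i\sum_{j\ne i}\omega_{ij}\le Cn^{\kappa_+}\log n.$$

*Proof.* First ignore the truncation to $[-R,R]$. Then $q_e=\Phi^c\big((t_e-\rho v_e)/\sqrt{1-\rho^2}\big)$, which lies in $[n^{-C},1-n^{-C}]$.

The variables $g_{ij},g_{ji}$ account for a fraction $2\rho/(1+\rho)<1$ of the variance in (4). By the Hermite expansion, they explain at most this fraction of the variance of $G_e$, and hence of $A_e$. Thus $\sigma_e^2\ge c(p+q_e)(1-q_e)$.

Truncation changes $q_e$ and $\sigma_e^2$ by $O(e^{-R^2/2})=n^{-\omega(1)}$. This proves the first assertions.

For $s=v_e/t$, we have $q_e\le Cn^{\mathsf g(s)-1}e^{v_e^2/2}$ and $p=n^{\mathsf e(s)-1}e^{v_e^2/2}$. By Lemma 4.1,
$$\omega_e\le\min\{q_e,q_e^2/p\}\le C\min\{1,n^{\kappa-1}e^{v_e^2/2}\}.$$
The bound on $\Omega$ now follows from Lemma B.1. ∎

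### B.2 Expansion of the density

For a node set $W$ with $|W|\le D$, let $\mathcal B_W$ be the event that all real coordinates of sites contained in $W$ lie in $[-R,R]$. Bernstein's inequality and (2) give
$$P(\mathcal B_W^c)\le e^{-cR^2}.\tag{6}$$
Put $\epsilon_0=R^{-24}$. By (2), $\epsilon\le\epsilon_0$.

**Lemma B.3.** *On $\mathcal B_W$, the $P$-law of the sites in $W$ has density $e^{\mathcal H_W}/Z_W$ with respect to $Q$, where*
$$\mathcal H_W=\sum_\pi a_{W,\pi}\,\epsilon^{\,\operatorname{ord}(\pi)}\phi_\pi.$$
*Each term $\pi$ has a length $\ell(\pi)\ge1$, an order $\operatorname{ord}(\pi)\ge1$ and a nonempty list of sites. At most $\ell(\pi)$ of these sites are pairs, and we write $J(\pi)$ for the union of all of them. The function $\phi_\pi$ depends only on their real coordinates, and does not depend on $W$. Moreover:*

1. *$|a_{W,\pi}|\le2D$, and $a_{W,\pi}=0$ unless $J(\pi)\subseteq W$.*
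2. *If a node set $V$ contains a site of $\pi$, then $|J(\pi)\setminus V|\le\operatorname{ord}(\pi)$.*
3. *With suprema taken on $\mathcal B_W$,*
$$\sum_{J(\pi)\subseteq W}4D\,(4D^2)^{\ell(\pi)}\,\epsilon_0^{\,\operatorname{ord}(\pi)}\|\phi_\pi\|_\infty\le\frac1{10}.$$

*In particular, $|\mathcal H_W|\le1/10$ and $e^{-1/10}\le Z_W\le2$.*

*Proof.* Write the Gram matrix of the $2|W|$ vectors $(z_i',w_i')_{i\in W}$ as $(d-1)(I+\epsilon S)$. Before conditioning it is Wishart, with density proportional to
$$\det(I+\epsilon S)^{(d-2-2|W|)/2}\exp\Big(-\frac{\operatorname{tr}S}{2\epsilon}\Big).$$
By rotation invariance, conditioning on the $z_i'$ simply freezes their block of $S$. On $\mathcal B_W$ we have $\|\epsilon S\|_{\rm op}<1$. Up to a constant, the log density is therefore
$$\sum_{\ell\ge2}\frac{(-1)^{\ell+1}}{2\ell}\epsilon^{\ell-2}\operatorname{tr}S^\ell+\frac{2|W|+1}2\sum_{\ell\ge1}\frac{(-1)^\ell}\ell\,\epsilon^\ell\operatorname{tr}S^\ell.\tag{7}$$
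For $i\ne j$, the entry of $S$ at $(w_i',w_j')$ is $h_{ij}-\epsilon\theta N_{ij}$. This change of variables has Jacobian one.

Expand each trace into closed walks of length $\ell$. Expand each walk further by *marking* the steps that use $-\epsilon\theta N_{ij}$. The unmarked walks of length $2$ in the first sum, together with the density of $\theta$, give the Gaussian part of $Q$. All other walks are the terms $\pi$.

A term with $k$ marks has order $\ell-2+k$ in the first sum and $\ell+k$ in the second. Its sites are those of its steps, together with $\{0\}$ if $k\ge1$. The function $\phi_\pi$ is the product of its entries, with the factor $\epsilon$ removed from each mark. Claim 1 is immediate.

For claim 2, suppose $V$ contains a site of $\pi$. Then at least one of the $\ell$ positions of the walk lies in $V$, so $|J(\pi)\setminus V|\le\ell-1$. This suffices unless $\pi$ is an unmarked term of the first sum. In that case the site comes from a step, so two positions lie in $V$ and $|J(\pi)\setminus V|\le\ell-2$.

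For claim 3, there are at most $2(4D)^\ell$ terms of length $\ell$. Each has order at least $\ell/3$ and satisfies $\|\phi_\pi\|_\infty\le R^{3\ell}$. The sum is therefore at most
$$8D\sum_{\ell\ge1}(16D^3R^{-5})^\ell\le\frac1{10}.$$
The bounds on $Z_W=\mathbb E_Qe^{\mathcal H_W}/P(\mathcal B_W)$ follow from (6). ∎

### B.3 Test functions

For a graph $H$ on at most $D$ nodes, define
$$\psi_H=\tau^H\,e^{-\mathcal H_{V(H)}}\,\mathbf 1_{\mathcal B_{V(H)}},\qquad \psi_\emptyset=1.$$
The exponential factor cancels the dependence between the sites.

**Lemma B.4.** *We have $\mathbb E_P[\chi^K\psi_H]=0$ unless $V(H)\subseteq V(K)$. Also, $\mathbb E_P[\psi_H\psi_{H'}]=0$ unless $V(H)=V(H')$. For all real coefficients $c_H$,*
$$\mathbb E_P\Big(\sum_Hc_H\psi_H\Big)^2\le2\sum_Hc_H^2\prod_{e\in H}\sigma_e^{-2}.$$

*Proof.* Let $V=V(H)$ and $i\in V$. Condition on everything except $w_i'$ and $(B_{ij})_j$.

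Consider the inner products of $w_i'$ with itself and with the other $2|V|-1$ vectors attached to $V$. By rotation invariance, their conditional law depends only on the Gram matrix of those other vectors. On $\mathcal B_V$, the conditional density of the remaining coordinates is therefore proportional to $e^{\mathcal H_V}$ times their $Q$-density.

Since $\mathcal B_V$ is a product set, the conditional mean of $\psi_H$ is a multiple of the $Q$-integral of $\tau^H$ over these coordinates. They include $(h_e,B_e)$ for some $e\in H$ containing $i$, so the integral vanishes by (5).

Thus $\psi_H$ is orthogonal to every function that does not involve $w_i'$ or $(B_{ij})_j$. This proves the first two claims. For a fixed $V$,
$$\mathbb E_P\Big(\sum_{V(H)=V}c_H\psi_H\Big)^2=\frac1{Z_V}\,\mathbb E_Q\Big[e^{-\mathcal H_V}\Big(\sum_{V(H)=V}c_H\tau^H\Big)^2\Big].$$
The $\tau^H$ are orthogonal under $Q$, and $e^{-\mathcal H_V}/Z_V\le2$. The last claim follows. ∎

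### B.4 Coefficients of the certificate

Put $r_e=D^2/\bar q_e$, so that $r_e\ge4D^2$.

**Lemma B.5.** *Let $0\in W$ and $|W|\le D$. Consider the linear system*
$$\sum_H\mathbb E_P[\chi^K\psi_H]\,c_H=\mathbb E_P[\chi^K\theta],\tag{8}$$
*where $K$ and $H$ range over all graphs on $W$, including the empty graph. It has a unique solution. If $V(H)\cup\{0\}=W$, then*
$$|c_H|\le4R\Big(\frac\epsilon{\epsilon_0}\Big)^{|W|-1}\sum_T\ \prod_{e\in H\cup T}r_e^{-1},$$
*where $T$ ranges over the spanning trees of the complete graph on $W$.*

*Proof.* Introduce complex parameters with $|\zeta_e|\le r_e$, and consider
$$\sum_H\zeta^{K\setminus H}\,\mathbb E_P[\chi^K\psi_H]\,c_H(\zeta)=\zeta^K\,\mathbb E_P[\chi^K\theta].\tag{9}$$
System (8) is the case $\zeta\equiv1$.

Multiply (9) by $Z_W$ and restrict the expectations to $\mathcal B_W$. This gives a restricted system $\Gamma\tilde c=b$, where
$$\Gamma_{K,H}=\zeta^{K\setminus H}\,\mathbb E_Q\big[\chi^K\tau^He^{\mathcal H_W-\mathcal H_{V(H)}}\big],\qquad b_K=\zeta^K\,\mathbb E_Q\big[\chi^K\theta\,e^{\mathcal H_W}\big].$$
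In both exponents, replace each $\epsilon^{\operatorname{ord}(\pi)}$ by a separate complex variable $u_\pi$ with $|u_\pi|\le\epsilon_0^{\operatorname{ord}(\pi)}$. Everything else stays fixed.

*Step 1: the restricted system is close to the identity.* Expand the exponential in $\Gamma$ as a power series in $u$. By (5), its constant term gives the identity matrix.

Consider a product $F=\phi_{\pi_1}\cdots\phi_{\pi_k}$, and let $E$ be the set of its pair sites. By independence, $\mathbb E_Q[\chi^K\tau^HF]$ vanishes unless $K$ and $H$ agree outside $E$. Common edges outside $E$ contribute a factor $1$.

For $e\in E\cap(K\setminus H)$, integrate $B_e$ first. This replaces $\chi_e$ by $(1-p)(G_e-q_e)$, whose $L_1$ norm times $|\zeta_e|$ is at most $2D^2$. For $e\in E\cap H$, use $|\chi_e|\le1$ and $\mathbb E_Q|\tau_e|=2$. For every $H$ we obtain
$$\sum_K\big|\zeta^{K\setminus H}\,\mathbb E_Q[\chi^K\tau^HF]\big|\le(4D^2)^{|E|}\|F\|_\infty.$$

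By claims 1 and 3 of Lemma B.3, the absolute values of all monomials in any column of $\Gamma-I$ sum to at most $e^{1/10}-1$. The corresponding sum for $b$ is at most $e^{1/10}R$.

Hence $\Gamma$ and its principal submatrices are invertible. The solution $\tilde c=\sum_{k\ge0}(I-\Gamma)^kb$ is a power series in $u$, and the absolute values of its monomials sum to at most $2R$.

*Step 2: each node costs a power of $\epsilon$.* Fix a monomial in $u$. Call the terms occurring in it *active*, and set all other $u_\pi$ to zero.

Start with $V^*=\{0\}$. Whenever $V^*$ contains a site of an active term $\pi$, add $J(\pi)$ to $V^*$. Continue until nothing changes. By claim 2 of Lemma B.3,
$$|V^*|-1\le\sum_{\pi\text{ active}}\operatorname{ord}(\pi).\tag{10}$$
Every active term now has either all or none of its sites contained in $V^*$. Split $\mathcal H_W=\mathcal H^{\rm in}+\mathcal H^{\rm out}$ accordingly. If $V(H)\subseteq V^*$, then $\mathcal H_{V(H)}$ contains only terms of the first kind.

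Write $K=K_1\cup K_2$, where $K_1$ consists of the edges of $K$ contained in $V^*$. Put
$$\eta_K=\zeta^{K_2}\,\frac{\mathbb E_Q[\chi^{K_2}e^{\mathcal H^{\rm out}}]}{\mathbb E_Qe^{\mathcal H^{\rm out}}}.$$
The denominator is nonzero because $|\mathcal H^{\rm out}|\le1/10$. Independence of the sites gives
$$b_K=\eta_K\,b_{K_1},\qquad \Gamma_{K,H}=\eta_K\,\Gamma_{K_1,H}\quad\text{whenever }V(H)\subseteq V^*.$$
So the solution of the principal subsystem on $V^*$, extended by zero, solves the whole system. By uniqueness, $\tilde c_H=0$ unless $V(H)\subseteq V^*$.

Now let $V(H)\cup\{0\}=W$. By (10), every monomial of $\tilde c_H$ has total order at least $|W|-1$. Setting $u_\pi=\epsilon^{\operatorname{ord}(\pi)}$ and using Step 1 gives
$$|\tilde c_H|\le2R(\epsilon/\epsilon_0)^{|W|-1}.$$

*Step 3: return to the exact system.* There are at most $2^{D^2}$ graphs on $W$. By Lemma B.2, all $|\psi_H|$ and $|\zeta^K|$ are at most $n^{CD^2}$. By (6), restricting to $\mathcal B_W$ changed the matrix and the right side by at most
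$$n^{CD^2}e^{-cR^2}\le n^{-2D}$$
in $\ell_1$ operator norm and $\ell_1$ norm respectively.

Thus (9) and its principal subsystems are invertible on the closed polydisc $|\zeta_e|\le r_e$. The solution $c(\zeta)$ is analytic there. For $V(H)\cup\{0\}=W$ it satisfies
$$|c_H(\zeta)|\le3R(\epsilon/\epsilon_0)^{|W|-1}.\tag{11}$$

*Step 4: only connected monomials in $\zeta$ occur.* Fix an edge set $E$ and set $\zeta_e=0$ for $e\notin E$. Let $E_0$ be the edge set of the component of $E$ containing node $0$. Solve the principal subsystem of (9) indexed by subsets of $E_0$, and extend the solution by zero.

We check that this solves every equation. If $K\not\subseteq E$, both sides vanish. If $K\subseteq E$, then $K\setminus E_0$ has no node in the component of $0$. Under $P$, the variable $\chi^{K\setminus E_0}$ is therefore independent of the family formed by $\theta$, $\chi^{K\cap E_0}$ and the $\psi_H$ with $H\subseteq E_0$. So equation $K$ is a multiple of equation $K\cap E_0$.

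By uniqueness, $c_H=0$ unless $H\subseteq E_0$. Hence, when $V(H)\cup\{0\}=W$, the support of every monomial of $c_H(\zeta)$ contains $H$ and some spanning tree $T$ of $W$.

By Cauchy's estimate, the coefficient of $\prod_e\zeta_e^{k_e}$ is at most the right side of (11) times $\prod_er_e^{-k_e}$. Sum these bounds over all monomials whose support contains $H\cup T$, and then over $T$. Since $\prod_e(1-r_e^{-1})^{-1}\le8/7$, the lemma follows. ∎

**Lemma B.6.** *There is a random variable $\Psi$ such that $\mathbb E_P[\Psi f]=\mathbb E_P[\theta f]$ for every $f$ of order $D$, and*
$$\mathbb E_P\Psi^2\le R^{55}n^{\kappa_+-\delta}.$$

*Proof.* By Lemma B.4, equation $K$ of (8) involves only graphs with $V(H)\subseteq V(K)$. If $0\in W'\subseteq W$, the solution for $W$ therefore restricts to the solution for $W'$. So $c_H$ does not depend on the choice of $W\supseteq V(H)\cup\{0\}$, and $c_\emptyset=\mathbb E_P\theta=0$.

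Define
$$\Psi=\sum_{|V(H)\cup\{0\}|\le D}c_H\psi_H.$$
By Lemma B.4 and (8), $\mathbb E_P[\Psi\chi^K]=\mathbb E_P[\theta\chi^K]$ whenever $|V(K)\cup\{0\}|\le D$. These $\chi^K$ span the functions of order $D$.

It remains to bound the norm. Fix $W\ni0$ with $|W|=k+1\ge2$. It has at most $D^k$ spanning trees. By Lemma B.5 and Cauchy–Schwarz,
$$\sum_{V(H)\cup\{0\}=W}c_H^2\prod_{e\in H}\sigma_e^{-2}\le16R^2\Big(\frac{D\epsilon^2}{\epsilon_0^2}\Big)^k\sum_T\ \prod_{e\in T}\frac{1+\sigma_e^{-2}}{r_e^2}\prod_{\substack{e\subseteq W\\ e\notin T}}\Big(1+\frac1{r_e^2\sigma_e^2}\Big).$$
By Lemma B.2, $r_e^{-2}\sigma_e^{-2}\le C\omega_e/D^4$. Also $\omega_e,\sigma_e^2\le1$. So the last product is at most $C$, and each tree edge contributes at most $C\omega_e$.

Every tree containing node $0$ can be grown by attaching one leaf at a time. The sum of $\omega^T$ over all such trees with $k$ edges is therefore at most $(D\Omega)^k$. Lemma B.4 now gives
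$$\mathbb E_P\Psi^2\le CR^2\sum_{k\ge1}\Big(\frac{CD^2R^{48}\,\Omega}d\Big)^k.$$
By Lemma B.2 and (2), the ratio of this series is at most $CR^{50}n^{\kappa_+-\delta}\le1/2$. The stated bound follows. ∎

## Appendix C. Lemma required for the proof of Theorem 4.7

The following lemma says that an event which is very unlikely under pure contamination remains unlikely when the geometric edges are added, provided the accumulator is small.

**Lemma C.1.** *Let $\xi\sim\nu$ determine a set $G(\xi)\subseteq[n]$. Suppose that $\nu(U\subseteq G)\le\bar q^{|U|}$ whenever $|U|\le k$, where $k\ge1$. Let $F_j=f_j(F_{j-1},A_j)\in\{0,1\}^b$, with $F_0$ fixed.*

*Let the $B_j$ be i.i.d. Bernoulli$(p)$ variables independent of $\xi$. Under $P_1$, put $A_j=\max\{B_j,\mathbf 1\{j\in G\}\}$. Under $P_0$, put $A_j=B_j$. For an integer $r\ge2$ with $er\bar q\le p$, define*
$$a=\frac1{\log(1/\bar q)},\qquad \Lambda=\frac{b+k}r+\frac{e^2rn\bar q^{\,2}}p.$$
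*Then every event $\mathcal S$ determined by $(F_n,\xi)$ satisfies*
$$P_1(\mathcal S)\le\frac{5n}p\,e^\Lambda\Big(P_0(\mathcal S)^a+e^{-ak/2}\Big).$$

*Proof.* We stop the computation when its likelihood ratio becomes large. Set $L_0=1$. For each fixed $\xi$, define recursively
$$\tilde L_j(v,\xi)=\mathbb E_0\Big[L_{j-1}(F_{j-1},\xi)\Big(1+\mathbf 1\{j\in G(\xi)\}\frac{A_j-p}p\Big)\ \Big|\ F_j=v\Big],$$
$$L_j=\tilde L_j\,\mathbf 1\{\tilde L_j\le e^{k/2}\}.$$
Stop at the first $j$ with $\tilde L_j(F_j,\xi)>e^{k/2}$. By induction, $P_0(F_j=v)\tilde L_j(v,\xi)$ is the $P_1$-probability, given $\xi$, of reaching $v$ at time $j$ without stopping earlier. Also $0\le\tilde L_j\le e^{k/2}/p$.

*Step 1: a moment bound.* Fix a measurable set $E$ of values of $\xi$, and put $\vartheta=e\bar q/p$. For $U\subseteq\{j+1,\dots,n\}$ with $|U|\le k$, define
$$X_j(U)=(e\bar q)^{-|U|}\int_EL_j(F_j,\xi)\,\mathbf 1\{U\subseteq G(\xi)\}\,d\nu(\xi),\qquad Y_j=\max_U\|X_j(U)\|_{L_r(P_0)}.$$
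Define $\tilde X_j(U)$ in the same way from $\tilde L_j$. Since $a\le1$ and $\bar q^{-a}=e$,
$$Y_0\le\max_{i\ge0}\ e^{-i}\min\{1,\nu(E)\bar q^{-i}\}\le\nu(E)^a.$$

If $|U|=k$, the stopping rule and the hypothesis on $G$ give $X_j(U)\le e^{-k/2}$.

If $|U|<k$, then $\tilde X_j(U)$ is the conditional mean, given $F_j$, of the nonnegative variable
$$X_{j-1}(U)+\vartheta\,(A_j-p)\,X_{j-1}(U\cup\{j\}).$$
Under $P_0$, the variable $A_j-p$ is centred and independent of $F_{j-1}$. Its absolute moments of order at least two are at most $p$. By Jensen's inequality, the binomial theorem and Hölder's inequality,
$$\mathbb E_0\tilde X_j(U)^r\le Y_{j-1}^r\Big(1+p\sum_{i\ge2}\binom ri\vartheta^i\Big)\le Y_{j-1}^r\big(1+pr^2\vartheta^2\big),$$
where the last step uses $r\vartheta\le1$.

Since $0\le X_j\le\tilde X_j$, we get $Y_j\le\max\{e^{pr\vartheta^2}Y_{j-1},\,e^{-k/2}\}$. For every $j\le n$, it follows that
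$$\|\tilde X_j(\emptyset)\|_{L_r(P_0)}\le e^{npr\vartheta^2}\big(\nu(E)^a+e^{-k/2}\big).\tag{12}$$

*Step 2: individual states.* Call $v$ *common* at time $j$ if $P_0(F_j=v)\ge2^{-b}e^{-k}$. By (12), for every common $v$ and every $E$,
$$\int_E\tilde L_j(v,\xi)\,d\nu\le e^\Lambda\big(\nu(E)^a+e^{-k/2}\big).$$
In particular, $E$ may now depend on $v$. The other states have total $P_0$-probability at most $e^{-k}$.

Let $\mathcal T$ be an event determined by $(F_j,\xi)$. Apply the last display to each section of $\mathcal T$ and average over $v$. Concavity of $y\mapsto y^a$ gives
$$P_1(\mathcal T,\ \text{no stop before }j)\le e^\Lambda\big(P_0(\mathcal T)^a+e^{-k/2}\big)+\frac{e^{-k/2}}p.\tag{13}$$

*Step 3: stopping is rare.* We have $\mathbb E_0\tilde L_j(F_j,\xi)\le1$. By Markov's inequality, the event $\{\tilde L_j>e^{k/2}\}$ has $P_0$-probability at most $e^{-k/2}$. By (13), the $P_1$-probability of stopping at time $j$ is at most $3e^{\Lambda-ak/2}/p$.

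Sum this bound over $j\in[n]$, and apply (13) once more with $j=n$ and $\mathcal T=\mathcal S$. This proves the lemma. ∎
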